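# A Trichotomy for Disjunctive Logic Programs with Restricted Arities of Rules and Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truszczyński classified the complexity of answer set existence for classes of propositional disjunctive programs defined by upper bounds on the arities of rules. We determine how far his lower bounds can be strengthened by also limiting the occurrences of atoms. To do so, we give each atom an arity, which counts its occurrences in heads, positive bodies and negative bodies. For every set of bounds on rules and every set of bounds on atoms, we show that the problem is in P, NP-complete or Σ₂ᴾ-complete, and we give explicit criteria for the three cases. It follows that his lower bounds hold with three occurrences per atom, apart from one small family of classes that is tractable with three occurrences and NP-complete with four. The problem is in NP whenever no atom occurs in two positive bodies. Finally, we show that if both kinds of arities are prescribed exactly, the problem can be coNP-complete. In that setting the trichotomy fails, unless NP = coNP.

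## 1 Introduction

Deciding whether a propositional disjunctive program has an answer set (the *EAS problem*) is Σ₂ᴾ-complete (Eiter and Gottlob 1995). Truszczyński (2011) studied how this depends on the *arities* of rules, that is, on the sizes of their heads, positive bodies and negative bodies. He proved that every class defined by arities has an EAS problem that is in P, NP-complete or Σ₂ᴾ-complete. This holds whether arities are read as upper bounds or as exact values.

Such classes put no limit on how often an atom is used. In this paper we apply the same definition schema to atoms, and classify the classes obtained by restricting rules and atoms simultaneously. When arities are upper bounds, the trichotomy persists (Theorem 1), and the original one is the special case in which atoms are unrestricted. Assuming NP ≠ coNP, the theorem identifies exactly those bounds on atom arities under which each of the original lower bounds survives.

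The classification brings out sources of tractability that rule arities cannot detect. For instance, answer sets can be verified in polynomial time if no atom occurs in two positive bodies, even with long rules and head cycles (Lemma 2). Other classes are in P because they reduce to graph matching or to a greatest-fixpoint computation (Lemma 3). We also determine the effect of a single bound on the total number of occurrences (Theorem 2). Lastly, we construct an example showing that the trichotomy for exact arities has no such extension, unless NP = coNP (Theorem 3).

Occurrence bounds have a long history in satisfiability. Tovey (1984) showed that SAT is easy with two occurrences per variable and hard with three. Feder (2001) and Dalmau and Ford (2003) studied such bounds for general Boolean constraints and related them to matching. For programs, the closest work is by de Haan and Szeider (2014), who showed that the EAS problem remains Σ₂ᴾ-hard when occurrences are bounded. Our Lemma 8 uses the standard device behind such results, a cycle of copies of an atom, and only adds an account of the arities it needs. Some of our NP-hard cases also have known counterparts: restrictions of SAT, kernels in digraphs of degree three (Fraenkel 1981), and extension problems for minimal vertex covers and edge covers (Casel et al. 2019a; 2019b). Our contribution is the complete classification, including the remaining lower bounds and the matching upper bounds.

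We consider only finite propositional programs, and only the EAS problem.

## 2 Preliminaries

A *program* is a finite set of rules

r = a₁ | … | a_k ← b₁, …, b_m, not c₁, …, not c_n.

The *arity* of r is [k,m,n] and its *length* is k+m+n. We assume that no atom is repeated within the head, within the positive body or within the negative body. The rule is *proper* if k ≥ 1 and a *constraint* otherwise. A constraint of length one is a *unit* constraint. We omit the arrow when the body is empty, and separate rules by semicolons.

The reduct P^M results from deleting the rules that contain some *not c* with c ∈ M, and deleting the negative literals of the other rules. A set M is an *answer set* of P if it is a minimal model of P^M.

The *clause* of r is a₁ ∨ … ∨ a_k ∨ ¬b₁ ∨ … ∨ ¬b_m ∨ c₁ ∨ … ∨ c_n. We write s_r for the number of its literals that are true in a given interpretation. The rule r *supports* a true atom of its head if s_r = 1. Every atom of an answer set is supported by some rule. The *dependency graph* has an arc from each body atom of a rule to each of its head atoms. A cycle is *positive* if all its arcs come from positive bodies.

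The *arity of an atom* is the triple ⟨h,p,q⟩ of the numbers of its occurrences in heads, positive bodies and negative bodies. The atom is *single-headed* if h = 1, *multi-headed* if h ≥ 2, and *negated* if q ≥ 1.

We order triples over {0,1,…} ∪ {∞} as Truszczyński does: α ⪯ β if α ≤ β componentwise, and α₁ = 0 implies β₁ = 0. For sets of triples, Δ ⪯ Δ′ means that each element of Δ is below an element of Δ′. Given finite sets Δ and Θ of triples, let 𝓕(Δ,Θ) consist of the programs in which the arity of every rule is below an element of Δ, and the arity of every atom is below an element of Θ. Dropping the condition on atoms gives his class 𝓕(Δ). By his finite representation theorem, infinite sets would give no further classes.

Once Δ and Θ are fixed, **we write [kmn] for the statement {[k,m,n]} ⪯ Δ, and ⟨hpq⟩ for the statement {⟨h,p,q⟩} ⪯ Θ.** For instance, [200] says that rules a|b are allowed. Similarly, ⟨120⟩ says that an atom may occur in one head and two positive bodies.

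An atom that occurs in no head is false in all answer sets. We can delete the rules that use it positively, delete its negated occurrences, and repeat. This does not leave 𝓕(Δ,Θ), so our algorithms assume that every atom occurs in a head. They also reject at once if there is an empty constraint.

We call (Δ,Θ) *reduced* if

⟨110⟩ ⇔ [110] ∨ [010] and ⟨101⟩ ⇔ [101] ∨ [001].

If the first equivalence fails, the simplified programs have no positive body literals. We may then set the second component of all triples in Δ and Θ to 0 without changing the complexity. The second equivalence is treated likewise. Thus it suffices to classify reduced pairs.

Besides the tractability of 2SAT and of dual Horn satisfiability, we use the following results.

**R1** (Eiter and Gottlob 1995; Truszczyński 2011). The EAS problem is in Σ₂ᴾ, and it is Σ₂ᴾ-hard for 𝓕({[2,0,0],[1,2,0],[0,0,1]}). For 𝓕(Δ) it is in NP if [200] fails, if [120] fails, or if both [101] and [001] fail. It is in P if both [200] and [101] fail.

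**R2** (Lifschitz and Turner 1994). Suppose no atom of P occurs in a head of Q. The answer sets of P ∪ Q are the sets M ∪ M′, where M is an answer set of P, and M′ is an answer set of Q after the literals over atoms of P are evaluated in M.

**R3** (Fages 1994). If a program has no disjunction and no positive cycle, its answer sets are its models in which all true atoms are supported.

**R4** (Tovey 1984). SAT is NP-complete when each clause has two or three distinct variables and each variable occurs at most three times. After eliminating pure literals and renaming, each variable has at most one negative and two positive occurrences. We call such formulas *sparse*.

**R5** (Edmonds and Johnson 1970; see Schrijver 2003, Chapter 36). Let A be an integer matrix in which the absolute values in each column sum to at most 2. One can decide in polynomial time whether b ≤ Ax ≤ c has a 0/1 solution.

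## 3 The Case of Arities as Upper Bounds

### 3.1 Upper bounds on the complexity

We first show that it is often enough to check support, and only for some atoms. Call a set X of atoms *closed* if it contains all negated atoms and, whenever the head of a rule meets X, the atoms in its positive body are single-headed and belong to X. A model is *X-good* if each of its atoms that lies in X is supported and is on no positive cycle.

**Lemma 1.** If X is closed, then P has an answer set if and only if it has an X-good model.

Proof: Let M be an answer set. Its atoms are supported. Suppose that an atom of M ∩ X lies on a positive cycle C. Going backwards along C, closedness and support show that all atoms of C are single-headed and belong to M. Hence every rule whose head meets C has an atom of C in its positive body. So M ∖ C is a model of P^M, a contradiction.

Conversely, let M be X-good, and let M′ ⊆ M be a minimal model of P^M. The positive body of a rule supporting an atom a ∈ M ∩ X is contained in M ∩ X. If that body is contained in M′, then a ∈ M′. As M ∩ X meets no positive cycle, induction gives M ∩ X ⊆ M′. All negated atoms are in X, so P^{M′} = P^M, and M′ is an answer set. □

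**Lemma 2.** If ⟨210⟩ or ⟨120⟩ fails, then the EAS problem for 𝓕(Δ,Θ) is in NP.

Proof: If ⟨210⟩ fails, the set of all atoms is closed, and Lemma 1 applies.

If ⟨120⟩ fails, positive bodies are pairwise disjoint. We show how to verify an answer set M in polynomial time. First we check that M is a model and that each a ∈ M has a supporting rule r_a.

For U ⊆ M, let R(U) be the set of rules whose bodies hold in M and whose true head atoms all lie in U. The set M ∖ U is a model of P^M exactly when the positive body of every rule in R(U) meets U. Call such a set U *unfounded*. We must decide whether a nonempty one exists.

Define a partial function f by setting f(b) = a when b is in the positive body of r_a. Let U be nonempty and unfounded. The rules r_a with a ∈ U are distinct members of R(U). On the other hand, the members of R(U) have disjoint positive bodies that all meet U, so |R(U)| ≤ |U|. Consequently, R(U) = {r_a : a ∈ U}, each of these rules has exactly one positive body atom in U, and f permutes U.

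Let C be a cycle of this permutation. Since R(C) ⊆ R(U), we have R(C) = {r_a : a ∈ C}, and so C is unfounded. It is therefore enough to test the cycles of f, of which there are at most |M|. □

The second class contains, for example, the program a|b; a ← b, c; b ← a; c. This program is neither head-cycle free (Ben-Eliyahu and Dechter 1994) nor dual-normal (Fichte et al. 2015).

We turn to polynomial cases. Call a program *simple* if

- every atom in the positive body of a proper rule is single-headed, and
- every negated atom a is single-headed, or else occurs in exactly two heads and in the constraint ← not a.

In a simple program, the atoms that are single-headed or negated form a closed set. A *good* model is one that is good for this set.

**Lemma 3.** The EAS problem is in P for simple programs satisfying any one of the following conditions.

1. All rules have length at most two.
2. Each atom has at most two occurrences outside unit constraints. Each proper rule either has length at most two, or has at most one body literal and only single-headed atoms in its head.
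3. All atoms are single-headed and proper rules are negation-free. Each constraint consists of at most two negative literals or has the form ← a. The latter form is used only if no positive body has two atoms.
4. All bodies have at most one literal, and all negated atoms are single-headed.

Proof: In each case we look for a good model. The condition on positive cycles just fixes certain atoms to be false.

(1) For a single-headed atom a whose rule has the clause a ∨ ℓ, the support condition is ¬a ∨ ¬ℓ. A negated atom a with two heads must be true. If the two clauses are a ∨ ℓ and a ∨ ℓ′, its support condition is ¬ℓ ∨ ¬ℓ′. Facts need no condition. We obtain an instance of 2SAT.

(2) Regard atoms as 0/1 variables, so that each s_r is an affine function. Require s_r = 1 if the head of r has a single-headed atom, and s_r ≥ 1 otherwise. In a rule of the first kind, any two literals include a single-headed head atom. Hence these conditions describe exactly the models in which all true single-headed atoms are supported.

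Let g be a negated atom occurring in the heads of two rules r and r′. Both have length at most two, and g must be true. If one of them has a single-headed head atom, its equation already makes g supported. Otherwise their inequalities follow from g = 1. We replace them with s_r + s_{r′} ≤ 3, which expresses the support of g.

Now substitute the values fixed by unit constraints and positive cycles. A rule that still has a variable is used in only one condition, so R5 applies.

(3) Given a constraint ← a, we delete a from its head and then remove it as in Section 2. This preserves answer sets. Any new constraint is empty or has the form ← b. By repeating the step, we may assume that no constraint has a positive literal. We then have the following property.

(∗) *Suppose all atoms are single-headed, proper rules are negation-free, and constraints have no positive literals. If M satisfies the constraints, and its atoms are supported and lie on no positive cycle, then M extends to a good model.*

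Indeed, if M violates a proper rule, add one of its head atoms, say a. Then a is supported. It is on no positive cycle, since otherwise an atom in the body of its only rule would be on one. No other support and no constraint is affected. Repeating this step proves (∗).

The conditions on M in (∗) are expressed by clauses of length at most two, so we again have an instance of 2SAT.

(4) Here the only body occurrences of a multi-headed atom y are in constraints ← y. We maintain a set Y of multi-headed atoms that includes all those true in some good model. Initially, Y consists of the multi-headed atoms that occur in no constraint.

Call a proper rule *covered* if its head meets Y. From each uncovered proper rule with a nonempty body, draw an arc to the unique rule that has its body atom in the head. Out-degrees are at most one, and covered rules have out-degree zero. Thus each connected component has at most one covered rule and at most one cycle.

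For each component, we seek values for the single-headed atoms in its heads such that:

- those in the head of the covered rule, if there is one, are false;
- s_r = 1 for each uncovered rule r, with its multi-headed atoms taken to be false;
- the unit constraints and the positive-cycle condition hold for these atoms.

Each rule has at most one true single-headed head atom, and so has linearly many states. Hence the search can be done by dynamic programming on a tree, after trying all states of one rule on the cycle.

If every component has a solution, the solutions together with Y form a good model. Conversely, a good model yields a solution for each component without a covered rule. It also yields one for a component with a covered rule r, provided that it contains an atom of Y from the head of r.

So if a component of the first kind has no solution, we reject. If one of the second kind has none, we remove the head atoms of r from Y and start again. Each round shrinks Y. □

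**Lemma 4.** The EAS problem is in P for programs satisfying either of the following conditions.

1. There is no disjunction, each atom occurs at most once in bodies of proper rules, and each constraint contains at most two atoms lying on cycles of the dependency graph.
2. The program is negation-free, or it is simple, has negation only in unit constraints, and has only single-headed negated atoms. In addition, (a) all rules have length at most two, or (b) all positive bodies have at most one atom, or (c) every atom occurring in a positive body has just one head occurrence and one positive occurrence.

Proof: (1) Out-degrees in the dependency graph are at most one. So cycles are disjoint and no arc leaves a cycle. By R2 and R3, atoms outside cycles have uniquely determined values. After we substitute them, the proper rules split into independent programs, one per cycle.

In an answer set of such a program, the value of an atom determines the value of its successor. There are thus at most two candidates, and both can be checked. Choosing an answer set for each cycle, subject to the constraints, is an instance of 2SAT.

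(2) Let X be the least closed set, which is empty if there is no negation. In an X-good model the negated atoms are true. By support, all atoms of X are then true, and the other head atoms of their rules are false. So X-goodness amounts to adding unit clauses to the clauses of the program.

In cases (a) and (b) we obtain a 2CNF formula and a dual Horn formula, respectively. In case (c), after unit clauses and pure literals are eliminated, each variable occurs at most twice, and R5 applies. □

The last tool separates positive constraints from negative ones.

**Lemma 5.** Suppose that all atoms of P are single-headed, proper rules are negation-free, and no constraint has literals of both signs. Suppose also that no atom has body occurrences of both signs, and that an atom in the body of a proper rule has no other body occurrence.

Then, by deleting rules and shortening heads without emptying them, we can obtain in polynomial time a negation-free program P⁺ and a program P⁻ without positive literals in constraints, such that P has an answer set if and only if both of them do.

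Proof: Let B be the least set that contains the positive body of every rule whose head is contained in B. This includes the rules with empty heads. By the assumptions, atoms of B are never negated, and they occur only in bodies of rules with heads contained in B.

Let P⁺ consist of the negation-free rules with heads contained in B. Let P⁻ consist of the other rules, with the atoms of B deleted from their heads. All atoms of P⁺ are in B, and no atom of P⁻ is.

The union of answer sets of P⁺ and P⁻ is an answer set of P⁺ ∪ P⁻. The deleted atoms occur in no head of that program, so they are false. Restoring them to their heads preserves the answer set.

Conversely, let M be an answer set of P. Then M ∩ B is a model of P⁺, which has an answer set by Lemma 1 with X = ∅. The set M ∖ B satisfies the assumptions of (∗) for P⁻, so P⁻ has an answer set too. □

### 3.2 Lower bounds on the complexity

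We write C_j if constraints of length j are allowed, and use the following abbreviations.

- And := [120] ∨ [111] ∨ [102].
- Branch := [300] ∨ [210] ∨ [201].
- Or := ⟨201⟩ ∨ ([110] ∧ ⟨210⟩).
- Fan := ⟨102⟩ ∨ ([110] ∧ (⟨120⟩ ∨ ⟨111⟩)).
- Three := Or ∨ Fan ∨ ⟨300⟩ ∨ (([020] ∨ [011]) ∧ (⟨210⟩ ∨ ⟨120⟩ ∨ ⟨111⟩)).
- Nand := [020] ∨ ([120] ∧ [010]).
- Link := [011] ∨ ([101] ∧ C₂) ∨ ([002] ∧ ⟨200⟩) ∨ ([002] ∧ ⟨111⟩ ∧ Nand).

If And and Branch fail, proper rules have length at most two. If Or fails, programs are simple and negated atoms are single-headed. If Three fails, each atom has at most two occurrences outside unit constraints. Fan will allow us to use a truth value twice, and Nand and Link to forbid two literals from holding together.

We call a reduced pair (Δ,Θ) *hard* if it satisfies one of

- **(H1)** [101] ∧ Fan ∧ (C₃ ∨ And ∨ Or),
- **(H2)** [101] ∧ [030] ∧ ⟨111⟩,

or if it satisfies **[200] together with** one of

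- **(H3)** [101] ∧ (And ∨ Or),
- **(H4)** (⟨210⟩ ∨ ⟨120⟩) ∧ ([030] ∨ ([120] ∧ [010]) ∨ ([020] ∧ ([300] ∨ [210]))),
- **(H5)** ⟨301⟩ ∨ (⟨101⟩ ∧ ⟨210⟩ ∧ [110]),
- **(H6)** ⟨201⟩ ∧ ([011] ∨ [002] ∨ And ∨ Branch ∨ ([030] ∧ ⟨300⟩)),
- **(H7)** ⟨101⟩ ∧ ⟨200⟩ ∧ ⟨120⟩ ∧ [120],
- **(H8)** [003] ∧ (And ∨ Fan),
- **(H9)** Link ∧ (And ∨ (Branch ∧ ⟨200⟩) ∨ ((Branch ∨ C₃) ∧ Three)).

Our reductions are built from *gadgets*. A gadget is a program with fresh head atoms. It may have *inputs*, which are body literals over outside atoms, each used once. It may also have *outputs*, which are body literals over its own atoms that another gadget may use once. All arities must obey Δ and Θ, with each output counted as an occurrence. By R2, gadgets that are connected acyclically can be evaluated one after another. We need three kinds.

- A *selector* has no inputs and has outputs (ℓ₀; ℓ₁, ℓ₂). Some answer set falsifies ℓ₀, and some answer set falsifies both ℓ₁ and ℓ₂. None falsifies ℓ₀ together with ℓ₁ or ℓ₂.
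- A *j-test* has j inputs. It has an answer set exactly when some input is false.
- A *converter* has one input, and one output of the opposite sign. It always has an answer set, and has one with a false output exactly when the input is false.

Attaching converters to the outputs of a selector, or to the inputs of a test, gives a gadget of the same kind. A selector or test is *positive* (*negative*) if all its outputs or inputs are.

**Lemma 6.** If there are a selector and a 3-test that are both positive or both negative, then the EAS problem for 𝓕(Δ,Θ) is NP-hard.

Proof: Given a sparse formula, take a selector for each variable. Assign ℓ₀ to its negative occurrence, and ℓ₁ and ℓ₂ to its positive ones. For each clause, apply a test to the outputs assigned to its literals. If there are only two, delete the third input from its body.

The program has an answer set exactly when one can pick a literal in each clause without picking complementary literals. Now use R4. □

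**Lemma 7.** If (Δ,Θ) is hard, then the EAS problem for 𝓕(Δ,Θ) is NP-hard.

Proof: The pair is reduced. Hence, whenever some allowed rule has a body literal of a given sign, a single-headed atom may have one occurrence of that sign. We use this without further mention.

Suppose first that [101] holds. Let ℓ be a negative literal, or a positive one if [110] holds. The chain

c₁ ← ℓ; c₂ ← not c₁; c₃ ← not c₂,

cut after c₂ or c₃, provides an output equivalent to ℓ or to its complement, as we choose. In either case the output can be made negative, or positive if ⟨110⟩ holds. We call such a chain a *wire*.

If And also holds, we have the gate c ← ℓ, ℓ′. If Or holds, we have the gate c ← ℓ; c ← ℓ′. With wires, either gate lets us compute any formula F over ∧, ∨ and ¬ that uses each input once. Compute a negative literal ℓ equivalent to F ∧ not f, and add the rule f ← ℓ. By R3, this gadget has an answer set exactly when F is false. We say that it *forbids* F. In particular, we get a negative 3-test.

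**(H1)** Take atoms v₀, v₁, v₂ with two body occurrences each, as Fan allows. For each i, add a rule deriving v_{i+1} from the negative output of a wire equivalent to v_i, with indices modulo 3. By R3 there are two answer sets: the three atoms are all true or all false. Wires from the remaining occurrences give negative outputs equivalent to v₀, ¬v₁ and ¬v₂. This is a selector. The test is the one just constructed, or a constraint of length three preceded by wires.

**(H2)** The rules v_{i+1} ← not v_i, with indices modulo 4, form a selector with outputs (v₀; v₁, v₃). The test is a constraint.

From now on, [200] holds.

**(H3)** Take a_i|b_i for i = 0, 1, 2, and forbid not b₀ ∧ (not b₁ ∨ not b₂). This is a selector with outputs (not a₀; not a₁, not a₂). A test was constructed above.

**(H4)** We use the selector

S₁: a|b, with outputs (a; b, b),

if ⟨120⟩ holds, and the selector

S₂: a|b; a|c, with outputs (a; b, c),

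if ⟨210⟩ holds. For later use, note that both keep the selector property when *not* is put before all three outputs.

Under [030] the test is a constraint. Under [120] ∧ [010] it is c ← ℓ₁, ℓ₂; d ← c, ℓ₃; ← d. Otherwise we use one of the programs

a₁|a₂|a₃ and a₁|u; a₂|a₃ ← u. (1)

Their answer sets choose exactly one a_i. Adding ← a_i, ℓ_i for i = 1, 2, 3 gives a test.

Together with [101], each of (H5)–(H8) implies (H1) or (H3). In these four cases we may therefore assume that [101] fails. Then [001] holds, And means [120], and Branch means [300] ∨ [210].

**(H5)** For ⟨301⟩ we adapt Truszczyński's reduction for the arities [2,0,0] and [0,0,1]. Given a sparse formula, take an atom y_j for each literal occurrence j. Add y_j|y_{j′} for each pair of complementary occurrences. For each clause c, add ← not g_c, and add g_c|y_j for every j in c. No atom is in more than three heads.

A model supports g_c exactly when some y_j with j in c is false. The atoms of complementary occurrences cannot both be false. By Lemma 1, with X the set of atoms g_c, there is an answer set exactly when the formula is satisfiable.

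In the other case, the rules

o ← e₁; o ← e₂; o′ ← o; o′ ← e₃; g ← o′; ← not g

act as the constraint ← not e₁, not e₂, not e₃, but use the atoms e_i positively. For a clause of length two, we omit o′ ← e₃. With these rules, the reduction of Lemma 6 for the negative version of S₂ needs only the atom arities ⟨2,1,0⟩ and ⟨1,0,1⟩.

**(H6)** There are four subcases.

*[002] or [011].* A negative 2-test is given by

← ℓ, ℓ′ or u|v; ← ℓ, u; ← ℓ′, v. (2)

The answer sets of a|b; b|c; a|c omit exactly one atom. Pairing not a, not b and not c with three inputs in 2-tests therefore gives a negative 3-test. The selector is the negative version of S₂.

*[120].* The rules

c ← ℓ₁, ℓ₂; x ← c, ℓ₃; x|g; ← not g (3)

form a positive 3-test. For the selector, take a_i|x_i; x_i|b_i for i = 0, 1, 2. These rules choose between {a_i, b_i} and {x_i}. Add g ← a₀; g ← a₁, a₂; ← not g, and use the outputs (b₀; b₁, b₂).

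*[300] or [210].* For each variable of a sparse formula, take an atom y₀ for its negative occurrence and atoms y₁, y₂ for its positive ones, with the rules

g|y₀; g|y₁|y₂; ← not g.

For each clause, add the disjunction of the atoms of its occurrences. Supporting g means making y₀ false or making both y₁ and y₂ false. By Lemma 1, with X the set of atoms g, an answer set exists exactly when the formula is satisfiable.

If only [210] is available, replace g|y₁|y₂ with u|y₂; g|y₁ ← u, and put u in X. Split the disjunctions for clauses in the same way, without enlarging X. The argument is unchanged.

*[030] ∧ ⟨300⟩.* The test is a constraint. The selector is

g|x; g|y; x|a; y|b; y|c; ← not g,

with outputs (a; b, c). The support of g makes x or y false, and {g,x,b,c} and {g,y,a} are answer sets.

**(H7)** Use S₁ and the test (3).

**(H8)** The test is a constraint. Under Fan, use the negative version of S₁. Where necessary, replace an output not b with not b′, for a fresh atom defined by b′ ← b. Under [120], use

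a₁|b₁; a₂|b₂; c ← a₁, a₂,

with outputs (not c; not b₁, not b₂).

**(H9)** We may assume that (H3), (H5) and (H6) fail. Then Or fails, and And means [120]. Link provides a negative 2-test: either (2), or a constraint of length two preceded by wires.

Let Pos stand for [110] ∨ [020] ∨ [011]. We claim that Pos gives converters in both directions. Under [011], they are

- u|v; ← ℓ, u, with output v, for negative ℓ, and
- u|v; ← ℓ, not u, with output not v, for positive ℓ.

Each other alternative in Link gives a gadget with one positive and one negative output, in which exactly one output is true and either may be:

- under [101], u|v, with outputs u and a negative wire output equivalent to v;
- under ⟨200⟩, u|x; x|v, with outputs u and not v;
- under ⟨111⟩, u|v, with outputs u and not u.

Apply a 2-test to the input and the output of the same sign, and keep the other output. The result is a converter. This works for negative inputs. It works for positive ones if Nand holds, since Nand provides a positive 2-test.

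If both Nand and [011] fail, then [110] holds, as does [101] or ⟨200⟩. A positive input is then converted by a wire, or by x ← ℓ; x|g with output not g. This proves the claim.

We next obtain a negative 3-test from each of C₃, [120] and Branch.

- Under C₃, use a constraint. If it has a positive literal, then Pos holds, and we convert the corresponding inputs.
- Under [120], convert two inputs and use the results as the body of a rule with head c. Convert c, and apply a 2-test to the result and the third input.
- Under Branch, start with (1). If only [201] is available, replace the body atom u with an equivalent negative wire output. We need three negative outputs of which any two, but not all three, can be false. Pairing them with the inputs in 2-tests then gives the test. They are obtained from the a_i by wires under [101], and by converters under Pos. If both fail, then [300] and ⟨200⟩ hold. We add a_i|g_i to a₁|a₂|a₃ and use the outputs not g_i.

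It remains to obtain a negative selector from each of [120], Three and Branch ∧ ⟨200⟩.

- For [120] and for Fan, use the selectors from (H8).
- For ⟨300⟩, use x|a; x|y; y|b; y|c, with outputs (not a; not b, not c). Here a requires x to be false, while b and c require y to be false. Both {a,y} and {x,b,c} are answer sets.
- The last alternative in Three implies Pos. We convert the positive outputs of S₁, of S₂, or of the selector a|b with outputs (a; not a, b).
- For [300] ∧ ⟨200⟩, use a|x|y; x|x′; x′|b; y|y′; y′|c, with outputs (not a; not b, not c). If a is true, then x and y are false, so x′ and y′ are true, and b and c are false. Both {a,x′,y′} and {x,y,b,c} are answer sets. For the other forms of Branch, replace the first rule with u|y; a|x ← u, using a wire in the case of [201].

Each alternative in (H9) thus provides both gadgets required by Lemma 6. □

**Lemma 8.** If (Δ,Θ) is reduced and [200], [120], ⟨210⟩, ⟨120⟩ and ⟨101⟩ hold, then the EAS problem for 𝓕(Δ,Θ) is Σ₂ᴾ-hard.

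Proof: Take a program from the Σ₂ᴾ-hard class in R1. Replace the occurrences of each atom a with distinct copies a₁, …, a_t. If t ≥ 2, add the rules a_{i+1} ← a_i, cyclically. All copies of an atom have the same value in every model, so answer sets correspond to those of the original program. Copies standing for head occurrences and positive occurrences have arities below ⟨2,1,0⟩ and ⟨1,2,0⟩, respectively.

If [001] holds, replace each constraint ← not a_i with g ← a_i; ← not g. Otherwise [101] holds, and we replace it with v ← a_i; v ← not u; u ← v. Both replacements use fresh atoms and have an answer set exactly when a_i is true. All arities are now allowed. □

### 3.3 The classification

We can now prove the main result.

**Theorem 1.** Let (Δ,Θ) be reduced.

(A) If (Δ,Θ) is not hard, then the EAS problem for 𝓕(Δ,Θ) is in P.

(B) If it is hard and one of [200], [120], ⟨210⟩, ⟨120⟩, ⟨101⟩ fails, then the problem is NP-complete.

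(C) If all five of these statements hold, then the pair is hard and the problem is Σ₂ᴾ-complete.

Proof: Part (B) follows from R1 and Lemmas 2 and 7. In part (C) the pair satisfies (H5), and we use R1 and Lemma 8. For (A), assume that the pair is not hard.

*Case 1: [200] fails.* By R1, we may assume [101]. If Fan holds, the failure of (H1) excludes C₃, And and Or, and Lemma 3(1) applies.

If Fan fails, each atom occurs at most once in bodies of proper rules. Suppose an atom on a cycle also occurs in a constraint. It then has two body occurrences, so [110] fails. Its occurrence on the cycle is therefore negative, and those in constraints are positive. Thus ⟨111⟩ holds and, by (H2), [030] fails. Whether or not such an atom exists, Lemma 4(1) applies.

*Case 2: [200] holds, and [101], [011] and [002] fail.* Negation occurs only in unit constraints. If it is allowed, then by (H5) programs are simple.

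Suppose ⟨201⟩ holds. By (H6), proper rules have length at most two. If [030] fails, Lemma 3(1) applies. If [030] holds, then (H4) and (H6) exclude ⟨210⟩, ⟨120⟩ and ⟨300⟩, and Lemma 3(2) applies.

Suppose ⟨201⟩ fails. If ⟨210⟩ and ⟨120⟩ fail as well, we use Lemma 4(2c). Otherwise the second conjunct of (H4) is false. If [020] holds, all rules then have length at most two, and we use Lemma 4(2a). If [020] and [120] both fail, we use Lemma 4(2b).

There remains the possibility that [120] holds, and so [010] fails. Without negation there are no nonempty constraints, and an answer set exists. With negation, (H5) excludes ⟨210⟩, so ⟨120⟩ holds. Then (H7) excludes ⟨200⟩, and Lemma 3(3) applies.

*Case 3: [200] holds, as does one of [101], [011], [002].* By (H3), (H5) and (H6), Or fails. So programs are simple and negated atoms are single-headed.

Suppose Link holds. By (H9), And fails. If Branch and C₃ fail too, Lemma 3(1) applies. Otherwise Three fails, and Branch excludes ⟨200⟩, so Lemma 3(2) applies.

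Suppose Link fails and [101] holds. Then C₂ fails and, by (H3), so does And. Lemma 3(4) applies.

Finally, suppose that Link and [101] both fail. Then [002] holds, while [011] and ⟨200⟩ fail. Thus all atoms are single-headed, proper rules are negation-free, and no constraint has literals of both signs. There are three subcases.

(i) *Nand fails.* If [003] fails, we use Lemma 3(3). If it holds, (H8) excludes And and Fan. Then Three fails, and we use Lemma 3(2).

(ii) *Nand, [110] and ⟨120⟩ hold.* By (H8), [003] fails. By (H4), Nand must hold through [020], and [030], [120], [300] and [210] all fail. We use Lemma 3(1).

(iii) *Nand holds and [110] ∧ ⟨120⟩ fails.* Since Link fails, ⟨111⟩ fails. Hence Lemma 5 applies. The conditions (H1)–(H9) are monotone, so lowering triples and reducing the pair again cannot make it hard. After atoms without head occurrences are removed, P⁺ belongs to the class obtained by forbidding negation, which falls under Case 2. The program P⁻ belongs to the class obtained by forbidding positive literals in constraints, which falls under (i). □

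## 4 The Case of a Single Bound on Occurrences

Let 𝓕_s(Δ) consist of the programs in 𝓕(Δ) in which each atom has at most s occurrences in total. Theorem 1 gives an analogue of Tovey's result for every Δ.

**Theorem 2.** Let Δ be a finite set of triples.

(A) For s ≥ 4, the EAS problems for 𝓕_s(Δ) and 𝓕(Δ) fall under the same case of the trichotomy.

(B) The same holds for s = 3, except when

{[2,0,0],[0,0,1]} ⪯ Δ ⪯ {[2,0,0],[0,2,0],[0,0,1]}.

For such Δ, the problem is in P for s = 3 and NP-complete for s ≥ 4.

(C) For s = 2, the problem is NP-complete if [200] holds together with

([101] ∧ And) ∨ (([011] ∨ [002] ∨ ([101] ∧ C₂)) ∧ (And ∨ Branch)),

and it is in P otherwise. For s = 1, it is in P.

Proof: Apply Theorem 1 to the reduced form of (Δ,Θ), where Θ = {⟨h,p,q⟩ : h+p+q ≤ s}. The atom arities in Theorem 1(C) involve at most three occurrences. So for s ≥ 3 we need only compare hardness.

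Every hard pair satisfies [101], or [200] with the second conjunct of (H4), or [200] ∧ [001]. For s ≥ 3, the first of these gives (H1) and the second gives (H4). For s ≥ 4, the third gives (H5). This proves (A).

For s = 3, let [200] ∧ [001] hold and [101] fail. Then [110] gives (H5), and each of [011], [002], [300] and [030] gives (H6). If these five statements all fail, Δ is as displayed in (B), and none of (H1)–(H9) holds.

For s = 2, Or, Fan and Three fail, while ⟨200⟩ holds. Only (H3), (H8) and (H9) can apply, and (H8) implies (H9). This yields the stated formula. For s = 1, the reduced pair allows no body literals and is not hard. □

## 5 The Case of Explicit Arities

Truszczyński also proved a trichotomy for classes in which each rule must have exactly one of the listed arities. The corresponding class 𝓖(Δ,Θ) consists of the programs whose rule arities belong to Δ and whose atom arities belong to Θ. Here a fourth complexity appears.

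**Theorem 3.** Let Δ = {[2,0,0],[1,1,0],[1,2,0],[0,0,1]} and Θ = {⟨2,1,1⟩,⟨1,2,1⟩}. The EAS problem for 𝓖(Δ,Θ) is coNP-complete. Hence, unless NP = coNP, it is not in P, not NP-complete and not Σ₂ᴾ-complete.

Proof: Every atom a has a negative occurrence, which can only be in the constraint ← not a. So the set of all atoms is the only possible answer set, and checking it is in coNP.

For hardness, we use the familiar saturation argument for minimality checking (Cadoli 1992; Eiter and Gottlob 1995). Let φ be a 3CNF formula with three distinct variables in each clause. Take an atom t_ℓ for each literal ℓ, an atom u_c for each clause c, and an atom w. The rules are:

- t_x | t_{¬x}, for each variable x;
- u_c ← t_{¬ℓ₁}, t_{¬ℓ₂} and w ← u_c, t_{¬ℓ₃}, for each clause c = ℓ₁ ∨ ℓ₂ ∨ ℓ₃;
- a ← w, for each atom a ≠ w.

The set of all atoms is a model, and every other model omits w. A model without w exists exactly when φ is satisfiable. So the set of all atoms is a minimal model exactly when φ is unsatisfiable.

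Each atom occurs at least twice. Replace its occurrences with a cycle of copies, as in Lemma 8, and add ← not a_i for every copy a_i. All rule arities are in Δ, and each atom has arity exactly ⟨2,1,1⟩ or ⟨1,2,1⟩. The program has an answer set exactly when φ is unsatisfiable. □

## 6 Discussion

We classified the EAS problem for all classes given by upper bounds on the arities of rules and atoms. The condition for Σ₂ᴾ-completeness treats the two sides almost symmetrically. Besides negation, it requires rules with two head atoms and rules with two positive body atoms. It also requires atoms that occur in two heads and a positive body, and atoms that occur in a head and two positive bodies. Forbidding any one of these puts the problem in NP. The boundary of P is less regular, because a class may allow both choices and tests and still lack the occurrences needed to connect them.

Theorem 3 marks a limit of the trichotomy. Exact arities of atoms can force rules to be present, which no restriction on individual rules can do. We do not know whether classes 𝓖(Δ,Θ) realize any complexities beyond the four found here. We also leave open the corresponding classifications for credulous and skeptical reasoning and for supported models.
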